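\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{AS}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\err}{\operatorname{err}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Growth Rate of the Training Graphs Determines What a Graph Neural Network Learns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning by transference trains a graph neural network (GNN) on graphs of increasing size sampled from a graphon. It has been justified as an inexpensive imitation of training on the graphon itself. For node classification with the logistic loss, we identify the network to which this procedure converges and show that it can be much better than the one it was meant to imitate. Suppose that the degree at step $k$ grows like $(\log k)/\beta$, where $\beta$ is below the best error exponent of the architecture. Then gradient descent converges almost surely, in direction, to an explicit maximum margin classifier that withstands every perturbation of a node's neighborhood of relative entropy less than $\beta$. On graphs of degree $d$, this classifier mislabels a fraction at most $e^{-(\beta-o(1))d}$ of the nodes. The result holds for an output filter trained on top of fixed hidden layers of any depth, and extends to training all layers whenever the hidden weights converge. Slow growth therefore approaches the best exponent. Fast growth, training on the graphon, and exponentially many steps at the target size can all attain an arbitrarily small fraction of it. For graphs of logarithmic degree, linear growth is the sharp worst-case threshold for learning to label every node correctly.
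\end{abstract}

\section{Introduction}

The weights of a graph neural network (GNN) do not depend on the number of nodes, so the graph can be changed in the middle of training. Cervi\~no, Ruiz and Ribeiro \cite{cervino} use this freedom to reduce the cost of learning on large graphs. Their method, \emph{learning by transference}, samples graphs from a graphon and lets their size grow as training proceeds. Their analysis compares each gradient with the gradient of the limit architecture, the graphon neural network (WNN), and concludes that the iterates approach stationarity for the WNN if the graphs are large enough.

In this account, training on the graphon is the ideal and a larger graph is always a better substitute for it. What one ultimately wants, however, is the best network for a large \emph{finite} graph. Many networks classify the graphon perfectly, and their error rates on finite graphs differ by exponential factors. A stationarity guarantee does not say which of them is learned, or whether the growth schedule matters.

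In this paper we show that the schedule selects the network, through a single number. Write $d_n$ for the degree scale of an $n$-node graph. A classifier has \emph{error exponent} at least $\beta$ if it mislabels an expected fraction at most $e^{-(\beta-o(1))d_N}$ of the nodes of an $N$-node graph. Let $\cE^*$ be the best exponent available to the architecture. We proceed in two steps. Theorem \ref{thm:transfer} shows that transference is multiplicative: for GNNs of any depth, loss $R$ at size $n$ gives error about $R^{d_N/d_n}$, or less, at size $N$. Theorem \ref{thm:main} then determines the limit of training.

\medskip
\textbf{Theorem} (Limit of learning by transference, informal). Train the output filter of a GNN by gradient descent on the logistic loss, using a new graph with $n_k$ nodes at step $k$. If $(\log k)/d_{n_k}\to\beta\in[0,\cE^*)$, then the weights satisfy
\[
\frac{w_k}{\log k}\longrightarrow
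\operatorname*{argmin}\Big\{\|v\|:\ \ip{v}{z}\ge 1-\frac{I(z)}{\beta}\ \text{ whenever }\ \frac{I(z)}{\beta}<1\Big\}
\quad\text{with probability }1.
\]
Here $I(z)$ is the least relative entropy needed to rewire a node so that its embedding, multiplied by its label, becomes $z$. The limit has error exponent at least $\beta$.
\medskip

The theorem puts a speed limit on growth. On dense graphs, every schedule faster than logarithmic has $\beta=0$. This includes adding a fixed number of nodes per epoch, as in the experiments of \cite{cervino}. Such schedules do reproduce the graphon solution, but its exponent can be an arbitrarily small fraction of $\cE^*$ (Theorem \ref{thm:example}). Training directly on $N$-node graphs for $e^{cN}$ steps gives nearly the same solution (Corollary \ref{cor:direct}). Logarithmic growth comes within any prescribed distance of $\cE^*$ after a number of steps that does not depend on $N$. For degrees of order $\log n$, the limit for exact recovery is linear growth (Corollary \ref{cor:linear}). We also treat the training of all layers (Theorem \ref{thm:all}) and arbitrarily slow growth (Theorem \ref{thm:slow}).

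\subsection{Related Work}

Transferability results bound additive differences between outputs or losses at two sizes \cite{ruiz,keriven,levin}, and there are similar bounds for gradients \cite{cervino,yan}. They do not determine exponentially small errors or the limit of training. Wang \emph{et al.} \cite{rns} observe that training on random subgraphs often beats training on the full graph, and explain this by a backward error analysis at a fixed subgraph size. The closest precursor of Theorem \ref{thm:transfer} is the ``altitude training'' bound of Wager \emph{et al.} \cite{wager}. It relates the errors of a linear classifier with and without dropout by a power law, up to an additive Berry--Esseen term.

Error exponents govern exact recovery in block models \cite{abbe}. Suitably tuned graph convolutions can attain optimal thresholds or rates in two-community contextual models \cite{wangwang,duranthon}. Our question is instead which exponent a growth schedule selects for a given architecture.

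On a fixed separable data set, gradient methods converge to the maximum margin direction \cite{soudry,nacson}, and there are stationarity results for homogeneous networks \cite{lyu}. Adversarial training leads to a robust margin for a perturbation set chosen by the user \cite{liadv}. Hanin and Sun \cite{hanin} study augmentation schedules in linear regression. In our problem the perturbation set and the required margins emerge from the schedule. The limit has the form of a margin-rescaled support vector machine \cite{taskar}. The comparison inequality in our proof is standard \cite{jitel,jidudik}, and we use it in a way suggested by Moreau's sweeping process \cite{moreau}.

\section{Preliminary Definitions}

\subsection{Graphs Sampled from a Graphon}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its shift operator is $T_WX(u)=\int_0^1W(u,t)X(t)\,dt$. We are also given features $X:[0,1]\to\R^F$ and labels $Y:[0,1]\to\{-1,1\}$. In an $n$-node sample, node $i$ has a latent position $u_i$. Given the positions, the edges are independent, with
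\[
A_{ij}=A_{ji}\sim\mathrm{Bernoulli}\big(\tfrac{d_n}{n}W(u_i,u_j)\big)\quad(i<j),\qquad A_{ii}=0 .
\]
The graph shift operator is $S=A/d_n$. We treat two models together.
\begin{itemize}
\item In the \emph{dense model}, which is that of \cite{cervino}, $u_i=(i-1)/n$ and $d_n=n$.
\item In the \emph{sparse model}, the $u_i$ are independent and uniform, $0<d_n\le n$, $d_n\to\infty$ and $d_n/n\to0$.
\end{itemize}

\subsection{Graph Neural Networks}

A GNN consists of hidden layers $\psi=(\psi_1,\dots,\psi_L)$, where $\psi_l:\R^F\times\R^F\to\R^F$, and output weights $w\in\R^F$. It computes
\begin{equation}\label{eq:gnn}
x_i^0=X(u_i),\qquad x_i^l=\psi_l\big(x_i^{l-1},[Sx^{l-1}]_i\big),
\end{equation}
and predicts the sign of $\ip{w}{x_i^L}$. We call $z_i=Y(u_i)x_i^L$ the \emph{signed embedding} of node $i$. Let $\ell(s)=\log(1+e^{-s})$ and let $o$ be a uniformly random node. The loss and the error at size $n$ are
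\[
R_n(\psi,w)=\E\,\ell(\ip{w}{z_o}),\qquad \err_n(\psi,w)=\Prb(\ip{w}{z_o}\le0).
\]
The error is unchanged when $w$ is multiplied by a positive number, and $\err_n\le R_n/\log2$.

\subsection{Graphon Neural Networks}

The WNN with the same layers computes $X^0=X$ and $X^l=\psi_l(X^{l-1},T_WX^{l-1})$. Its loss is
\[
R_\infty(\psi,w)=\int_0^1\ell\big(Y(u)\ip{w}{X^L(u)}\big)\,du .
\]
We set $d_\infty=\infty$ and stack the hidden signals as $\bar X=(X^0,\dots,X^{L-1})$.

We also need the embedding of a node that receives the wrong messages. For $m=(m^0,\dots,m^{L-1})\in\R^{LF}$, put $\phi^0=X(u)$ and $\phi^l=\psi_l(\phi^{l-1},m^{l-1})$, and define $\zeta(u,m)=Y(u)\phi^L$. The messages $m=T_W\bar X(u)$ give the graphon value $Y(u)X^L(u)$.

\section{Transference of Error Exponents}

The following assumptions are in force throughout.

\begin{assumption}\label{as:graphon}
There is a partition of $[0,1]$ into finitely many intervals of positive length on each of which $Y$ is constant and $X$ is uniformly continuous. The graphon is uniformly continuous on each product of two of these intervals.
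\end{assumption}

\begin{assumption}\label{as:layers}
For some $B\ge1$, $\|X\|\le B$, and each $\psi_l$ is $B$-Lipschitz and bounded in norm by $B$.
\end{assumption}

We regard positions as points of the compact space $\Omega$, the disjoint union of the closures of the intervals. All of $W$, $X$, $Y$ and $\bar X$ extend continuously. The set $\cN$ of hidden layers satisfying AS\ref{as:layers} is compact and metrizable under locally uniform convergence.

\subsection{The Cost of an Embedding}

\begin{definition}[Cost]
Let
\[
\Lambda_u(\lambda)=\int_0^1 g\Big(W(u,t)\big(e^{\ip{\lambda}{\bar X(t)}}-1\big)\Big)\,dt,
\]
where $g(x)=\log(1+x)$ in the dense model and $g(x)=x$ in the sparse model. The costs of messages $m$ and of a signed embedding $z$ are
\[
J_u(m)=\sup_\lambda\{\ip{\lambda}{m}-\Lambda_u(\lambda)\},\qquad
I_\psi(z)=\inf\{J_u(m):u\in\Omega,\ \zeta(u,m)=z\}.
\]
\end{definition}

The function $J_u(m)$ is the dual form of the least relative entropy, per unit of $d_n$, of a change in the edge probabilities of one node that moves its mean messages to $m$. It is nonnegative, convex in $m$ and jointly lower semicontinuous. It is at least $\|m\|$ minus a constant, and it vanishes only at $m=\nabla\Lambda_u(0)=T_W\bar X(u)$. Hence $I_\psi$ has compact sublevel sets, its infimum is attained when finite, and its zero set is $\{Y(u)X^L(u):u\in\Omega\}$.

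\begin{definition}[Exponents]
The error exponent, the loss exponent and the best exponent are
\[
\cE_\psi(w)=\inf_{\ip{w}{z}\le0}I_\psi(z),\qquad
\Gamma_\psi(v)=\min_z\{I_\psi(z)+\ip{v}{z}_+\},\qquad
\cE^*_\psi=\sup_w\cE_\psi(w).
\]
\end{definition}

We omit $\psi$ when it is fixed. The function $\Gamma$ is $B$-Lipschitz and $\Gamma\le\cE$. If $0\le b<\cE(v)$, then $\ip{v}{z}$ has a positive minimum on the compact set $\{I\le b\}$, so $\Gamma(tv)\ge b$ for large $t$. Therefore
\begin{equation}\label{eq:supgamma}
\cE^*=\sup_v\Gamma(v).
\end{equation}

\subsection{Multiplicative Transference}

Random vectors satisfy a large deviation principle (LDP) with speed $d$ and rate $I$ if each closed set has probability at most $e^{-d(\inf I+o(1))}$ and each open set has probability at least $e^{-d(\inf I+o(1))}$, with the infimum taken over the set. The next two results are proved in Appendix \ref{app:transfer}.

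\begin{lemma}\label{lem:ldp}
Take any sequence of sizes $n\to\infty$, repetitions allowed, and a sequence of hidden layers in $\cN$ converging to $\psi$. Then $z_o$ satisfies an LDP with speed $d_n$ and rate $I_\psi$. It also converges in law to $Y(u)X^L(u)$, with $u$ uniform.
\end{lemma}

In particular, $\limsup_N d_N^{-1}\log\err_N(w)\le-\cE(w)$, which explains the name of $\cE$.

\begin{theorem}\label{thm:transfer}
The function $(\psi,v)\mapsto\Gamma_\psi(v)$ is continuous, and for every $r>0$,
\begin{equation}\label{eq:laplace}
\lim_{n\to\infty}\ \sup_{\psi\in\cN,\ \|v\|\le r}\Big|\frac1{d_n}\log R_n(\psi,d_nv)+\Gamma_\psi(v)\Big|=0 .
\end{equation}
Consequently, for all $r,\epsilon>0$ there is $n_0$ such that, for all $n,N\ge n_0$, $\psi\in\cN$ and $\|w\|\le rd_n$,
\begin{equation}\label{eq:mult}
\err_N(\psi,w)\le e^{\epsilon d_N}\,R_n(\psi,w)^{d_N/d_n}.
\end{equation}
\end{theorem}

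The bound is uniform over networks, so it applies however they were trained. It involves no spectral gap and no additive nontransferable term. By \eqref{eq:laplace}, losses at all large sizes measure the same function $\Gamma$. The events that determine $\Gamma$ are exponentially rare in the degree, so small graphs reveal them much sooner.

\begin{remark}[Scope of the assumptions]
AS\ref{as:graphon} includes all block models. In the dense model the rows of $S$ sum to at most one, so the hidden signals of a convolutional GNN with bounded weights and a Lipschitz activation are bounded. Such a GNN has the form \eqref{eq:gnn} and satisfies AS\ref{as:layers}: use one layer per shift, carry intermediate signals as extra features, and truncate outside their range. The taps of a linear output filter then form $w$. In the sparse model, AS\ref{as:layers} covers one-hop layers with a bounded activation such as $\tanh$. The condition $\cE^*>0$ says exactly that some $w$ classifies the graphon with a positive margin.
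\end{remark}

\section{Training on Growing Graphs}

Algorithm \ref{alg:main} is the method of \cite{cervino} for one labeled graphon signal and the logistic loss. The sizes and the hidden layers may follow any rule that depends only on the past. We allow $n_k=\infty$, which means a step on $R_\infty$. We write
\[
s_k=\log k,\qquad D_k=d_{n_k},\qquad \widehat R_k(w)=\frac1{n_k}\sum_{i=1}^{n_k}\ell(\ip{w}{z_{k,i}}),
\]
where $z_{k,i}$ are the signed embeddings at step $k$.

\begin{algorithm}[h]
\caption{Learning by transference for node classification}\label{alg:main}
\begin{algorithmic}[1]
\State Choose $w_2$, $\psi_{(2)}\in\cN$, a size $n_2$ and a step size $0<\eta\le B^{-2}$
\For{$k=2,3,\dots$}
\State Sample a new graph with $n_k$ nodes and embed it with the hidden layers $\psi_{(k)}$
\State Set $w_{k+1}=w_k-\eta\nabla\widehat R_k(w_k)$
\State Choose $\psi_{(k+1)}\in\cN$ and $n_{k+1}$
\EndFor
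\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Convergence}

When $\beta=0$, we read $I(z)/\beta$ as $0$ if $I(z)=0$ and as $\infty$ otherwise.

\begin{definition}[Robust margin problem]
For $\beta\ge0$, let $v_\beta$ be the point of least norm in the closed convex set
\begin{equation}\label{eq:C}
\cC_\psi=\big\{v:\ \ip{v}{z}\ge1-I_\psi(z)/\beta\ \text{ for all }z\text{ with }I_\psi(z)/\beta<1\big\}.
\end{equation}
\end{definition}

Thus $v_0$ is the maximum margin classifier of the graphon. For $\beta>0$, the constraints also cover embeddings that never occur on the graphon, and they force $\cE(v_\beta)\ge\beta$. For $\kappa\ge0$ define
\[
G_\psi(v,\kappa)=\min_z\big\{I_\psi(z)/\beta+(\ip{v}{z}-\kappa)_+\big\},\qquad G(v)=G_\psi(v,0).
\]
This function is Lipschitz in $(v,\kappa)$ and nonincreasing in $\kappa$, and $\cC_\psi=\{G\ge1\}$. We need the following lemma, proved in Appendix \ref{app:lemma}.

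\begin{lemma}\label{lem:time}
Consider deterministic sequences with $\psi_{(k)}\to\psi$ and $s_k/D_k\to\beta\in[0,\infty)$.
\begin{enumerate}
\item[(a)] If $a_k\to v$ and $\kappa\ge0$, then $\E\,\ell\big(s_k(\ip{a_k}{z_{k,o}}-\kappa)\big)=k^{-G_\psi(v,\kappa)+o(1)}$. The same holds along subsequences.
\item[(b)] If $\beta<\cE^*_\psi$, there is $h\in\R^F$ such that, for all $\psi'$ near $\psi$, we have $h\in\cC_{\psi'}$ and $G_{\psi'}(v+2\kappa h,\kappa)>1$ for all $v\in\cC_{\psi'}$ and $\kappa>0$.
\end{enumerate}
\end{lemma}

Part (b) shows that $v_\beta$ exists for $\beta<\cE^*_\psi$. We can now state the main result.

\begin{theorem}\label{thm:main}
Run Algorithm \ref{alg:main}. Consider the event that
\begin{equation}\label{eq:event}
\psi_{(k)}\to\psi\quad\text{and}\quad\frac{\log k}{D_k}\to\beta<\cE^*_\psi
\end{equation}
for some $\psi$ and $\beta$, which may be random. Almost surely on this event,
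\[
\frac{w_k}{\log k}\to v_\beta .
\]
Moreover, for each $\epsilon>0$ there are finite random $k_0,N_0$ such that $\err_N(\psi_{(k)},w_k)\le e^{-(\beta-\epsilon)d_N}$ for all $k\ge k_0$ and $N\ge N_0$.
\end{theorem}

\begin{proof}
We use the conditional Borel--Cantelli lemma \cite{freedman}: for adapted variables $\xi_k\in[0,1]$, the series $\sum\xi_k$ and $\sum\E[\xi_k\mid\text{past}]$ almost surely converge or diverge together. We apply it to the countably many sequences
\begin{equation}\label{eq:xi}
\min\{1,\widehat R_k(s_kv)\}\quad(v\in\mathbb Q^F),\qquad\text{and}\qquad
\frac{\widehat R_k(w_k)}{(1+B\|w_k\|)(1+s_k)^3}.
\end{equation}
Fix an outcome on which all these equivalences and \eqref{eq:event} hold. The rest of the proof is deterministic, and constants may depend on the outcome.

\emph{Step 1: comparison with feasible points.} Since $|\ell'|\le\min\{1,\ell\}$, we have $\|\nabla\widehat R_k\|^2\le B^2\widehat R_k$. Convexity and $\eta B^2\le1$ give, for every $c$,
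\begin{equation}\label{eq:regret}
\|w_{k+1}-c\|^2+\eta\widehat R_k(w_k)\le\|w_k-c\|^2+2\eta\widehat R_k(c).
\end{equation}
Let $v$ be rational with $G(v)>1$. By Lemma \ref{lem:time}(a), the conditional means of $\widehat R_k(s_kv)$ are summable, so $\sum_k\widehat R_k(s_kv)<\infty$. Also $\ell(\lambda s)\le\lambda\ell(s)$ for $\lambda\ge1$. Hence
\[
\sum_{k<T}\widehat R_k(s_Tv)\le\sum_{k<T}\frac{s_T}{s_k}\widehat R_k(s_kv)=O(s_T).
\]
Summing \eqref{eq:regret} with $c=s_Tv$ yields, uniformly in $t\le T$ as $T\to\infty$,
\begin{equation}\label{eq:fejer}
\|w_T-s_Tv\|^2+\eta\sum_{k=t}^{T-1}\widehat R_k(w_k)\le\|w_t-s_Tv\|^2+o(s_T^2).
\end{equation}
Such $v$ exist and are dense in $\cC_\psi$, by Lemma \ref{lem:time}(b) and the continuity of $G$. Taking $t=2$ gives
\begin{equation}\label{eq:apriori}
\|w_T\|=O(s_T),\qquad\sum_{k<T}\widehat R_k(w_k)=O(s_T^2).
\end{equation}
By density and the first bound, \eqref{eq:fejer} extends to every $v\in\cC_\psi$.

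\emph{Step 2: the iterates are frequently almost feasible.} By \eqref{eq:apriori}, the steps with $2^j\le s_k<2^{j+1}$ contribute $O(4^j/8^j)$ to the sum of the last sequence in \eqref{eq:xi}. That sum is therefore finite, and so
\[
\sum_k s_k^{-4}\,R_{n_k}(\psi_{(k)},w_k)<\infty .
\]
It follows that there are $k_j\in[2^j,2^{j+1})$ at which $R_{n_k}(\psi_{(k)},w_k)\le k^{-1+o(1)}$. By Lemma \ref{lem:time}(a), every limit point $v$ of the bounded sequence $w_{k_j}/s_{k_j}$ has $G(v)\ge1$, that is, $v\in\cC_\psi$. Since $v_\beta$ is the projection of the origin onto $\cC_\psi$,
\begin{equation}\label{eq:angle}
\liminf_j\ \ip{w_{k_j}/s_{k_j}-v_\beta}{v_\beta}\ge0 .
\end{equation}

\emph{Step 3: contraction.} Let $\Delta=\limsup_T\|w_T/s_T-v_\beta\|^2$, which is finite. Fix $\rho\in(0,1)$. For large $T$, take $t=k_j$ with $j=\lfloor\rho\log_2T\rfloor$, so that $t\le T$ and $s_t/s_T\to\rho$. Apply \eqref{eq:fejer} with $v=v_\beta$, divide by $s_T^2$, and use \eqref{eq:angle}:
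\[
\Delta\le\limsup_T\big\|\rho\,(w_t/s_t-v_\beta)-(1-\rho)v_\beta\big\|^2\le\rho^2\Delta+(1-\rho)^2\|v_\beta\|^2 .
\]
Thus $\Delta\le\frac{1-\rho}{1+\rho}\|v_\beta\|^2$. Letting $\rho\uparrow1$ gives $\Delta=0$.

The error bound is trivial for $\beta=0$. For $\beta>0$, continuity gives
\[
\Gamma_{\psi_{(k)}}(w_k/D_k)\to\Gamma_\psi(\beta v_\beta)=\beta G(v_\beta)\ge\beta .
\]
Now apply \eqref{eq:laplace} at size $N$ with $v=w_k/D_k$, and use $\err_N\le R_N/\log2$.
\end{proof}

The limit has a simple interpretation. An embedding of cost $I$ appears at step $k$ with probability about $k^{-I/\beta}$. If its margin is $b\log k$, its gradient has size about $k^{-b}$. Its contributions stop accumulating once $b+I/\beta>1$, which is the constraint in \eqref{eq:C}. Under fast growth, each deviation from the graphon becomes too rare before the network has learned to withstand it.

For fixed hidden layers, \eqref{eq:event} is a condition on the schedule alone. Taking $n_k=\infty$ shows that graphon training converges in direction to $v_0$. Training at the target size stays near $v_0$ for exponentially long, as we show in Appendix \ref{app:lemma}.

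\begin{corollary}\label{cor:direct}
Fix hidden layers with $\cE^*>0$ and let $w_2=0$. For each $\epsilon>0$ there are $c,T_0>0$ such that, for every $N$, Algorithm \ref{alg:main} with $n_k\equiv N$ satisfies
\[
\Prb\big(\|w_T/\log T-v_0\|>\epsilon\big)\le\epsilon\qquad\text{whenever }T_0\le T\le e^{cd_N}.
\]
\end{corollary}

\subsection{Training All Layers}

Theorem \ref{thm:main} identifies the output weights under any convergent rule for the hidden layers. If that rule is gradient descent, the hidden weights are governed by the same robust problem.

\begin{assumption}\label{as:smooth}
The layers $\psi_\theta\in\cN$ depend continuously on $\theta$ in a compact convex subset $\Theta$ of a Euclidean space. On every graph and on the graphon, the Jacobian in $\theta$ of each embedding has norm at most $K$ and is $K$-Lipschitz.
\end{assumption}

In the dense model, the chain rule gives AS\ref{as:smooth} for convolutional GNNs whose activation has a Lipschitz derivative, as assumed in \cite{cervino}. The curvature of the loss in $\theta$ is bounded by a multiple of $1+\|w_k\|^2$, so we scale the step accordingly:
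\begin{equation}\label{eq:hidden}
\theta_{k+1}=\Pi_\Theta\big(\theta_k-\eta s_k^{-2}\,\nabla_\theta\widehat R_k(w_k)\big),\qquad\psi_{(k)}=\psi_{\theta_k},
\end{equation}
where $\Pi_\Theta$ is the Euclidean projection.

\begin{theorem}\label{thm:all}
Assume AS\ref{as:smooth} and run Algorithm \ref{alg:main} with \eqref{eq:hidden}. Almost surely on the event that $\theta_k\to\theta_*$ and \eqref{eq:event} holds, the pair $(\theta_*,v_\beta)$ is first-order stationary for
\[
\text{minimize }\|v\|\quad\text{subject to}\quad\theta\in\Theta,\ v\in\cC_{\psi_\theta}.
\]
Precisely, there is $C<\infty$ such that all feasible $(\theta,v)$ near $(\theta_*,v_\beta)$ satisfy
\[
\ip{v_\beta}{v-v_\beta}\ge-C\big(\|\theta-\theta_*\|^2+\|v-v_\beta\|^2\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:all}. Convergence of $\theta_k$ is a hypothesis, which we do not prove.

\subsection{Slow Growth}

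To approach $\cE^*$ through Theorem \ref{thm:main}, one must choose $\beta$ slightly below it. With clipping and averaging, it is enough to grow slowly.

\begin{theorem}\label{thm:slow}
Fix the hidden layers and $r>0$. Take a deterministic schedule with $D_k$ finite and nondecreasing, $D_k\to\infty$ and $D_{2k}/D_k\to1$. Let $\beta=\liminf_k s_k/D_k\in[0,\infty]$. In Algorithm \ref{alg:main}, project $w_{k+1}$ onto the ball of radius $rD_k$, and let $\bar w_T=\frac1T\sum_{k=T}^{2T-1}w_k$. Then, for each $\epsilon>0$,
\[
\Prb\big(\cE(\bar w_T)\ge\min\{\beta,\cE_r\}-\epsilon\big)\to1,\qquad\text{where }\cE_r=\max_{\|v\|\le r}\Gamma(v).
\]
Moreover, $\cE_r\uparrow\cE^*$ as $r\to\infty$.
\end{theorem}

\begin{proof}
Let $v$ attain $\cE_r$ and put $c=D_Tv$. For $k\ge T$ the projection does not increase the distance to $c$, so \eqref{eq:regret} remains valid. Summing it and taking expectations gives
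\[
\frac1T\sum_{k=T}^{2T-1}\E R_{n_k}(w_k)\le\frac{4r^2D_T^2}{\eta T}+\frac2T\sum_{k=T}^{2T-1}R_{n_k}(c).
\]
By \eqref{eq:laplace} and the Lipschitz continuity of $\Gamma$, we have $R_{n_k}(w)=e^{-D_T(\Gamma(w/D_T)+o(1))}$ uniformly for $T\le k<2T$ and $\|w\|\le rD_{2T}$. We may therefore replace every $R_{n_k}$ by $R_{n_T}$, at the price of a factor $e^{o(D_T)}$. Convexity of $R_{n_T}$ then gives
\[
\E\,e^{-D_T\Gamma(\bar w_T/D_T)}\le e^{-D_T(\min\{\beta,\cE_r\}-o(1))}.
\]
Markov's inequality and $\cE\ge\Gamma$ prove the first claim. The second is \eqref{eq:supgamma}.
\end{proof}

\section{The Price of Fast Growth}

One graph convolution already shows that the dependence on $\beta$ is substantial. Consider a bipartite graph of users and items. There are six blocks $U_y,P_y,Q_y$, for $y=\pm1$, each of measure $1/6$ and with label $y$. Users in $U_y$ have feature $0\in\R^3$. Items in $P_y$ have feature $(y,0,0)$, and items in $Q_y$ have feature $(0,y,0)$. For $0<\delta\le1/100$, let
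\[
W(U_y,P_{y'})=\tfrac12+yy'\delta,\qquad W(U_y,Q_{y'})=2\delta+yy'\delta,
\]
extended symmetrically and by zero elsewhere. For a scale $\sigma\in(0,1]$, use the single fixed layer
\[
\psi(x,m)=\big(\clip(m_1),\ \sigma\clip(m_2),\ \clip(x_1+x_2)\big),
\]
where $\clip$ truncates to $[-1,1]$. The two kinds of items send equally strong signals, but those from $Q$ are much less noisy.

\begin{theorem}\label{thm:example}
In both sampling models, $\cE^*\ge\delta/12$ for every $\sigma$, and the following hold.
\begin{enumerate}
\item[(a)] Let $\sigma=1$. For all large $N$ and all $w$ in a fixed neighborhood of $v_0$, $\err_N(w)\ge e^{-4\delta^2d_N}$.
\item[(b)] Let $\sigma=1$, and obtain $W'$ by exchanging the roles of $P$ and $Q$ in the definition of $W$. Then $W$ and $W'$ have the same graphon loss $R_\infty$. For every $w$, at least one of them has $\err_N(w)\ge e^{-4\delta^2d_N}$ for all large $N$.
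\item[(c)] There is $b\in(0,4\delta^2)$ with the following property. For each $\beta<b$ and $\epsilon>0$, if $\sigma$ is small enough, then $\err_N(w)\ge e^{-(b+\epsilon)d_N}$ for all large $N$ and all $w$ in a fixed neighborhood of $v_\beta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:example}. By (a), fast growth, graphon training and the direct training of Corollary \ref{cor:direct} attain at most a fraction $48\delta$ of the best exponent. By (b), a better optimizer for the graphon loss cannot repair this, because that loss does not contain the necessary information. By (c), with $\beta$ close to $b$, the exponent guaranteed in Theorem \ref{thm:main} cannot be improved by any fixed factor.

When degrees are logarithmic, exponents decide whether a network labels the whole graph correctly. We say that a network achieves \emph{exact recovery} if it does so with probability tending to one as $N\to\infty$.

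\begin{corollary}\label{cor:linear}
Let $d_n=a\log n$ for large $n$, fix the hidden layers, and use $n_k=\lceil k^\gamma\rceil$.
\begin{enumerate}
\item[(a)] Suppose $a\cE^*>1$. If $1/(a\cE^*)<\gamma<1$, then almost surely all sufficiently late iterates of Algorithm \ref{alg:main} achieve exact recovery. For every $0<\gamma<1$ and large enough $r$, so does $\bar w_T$ of Theorem \ref{thm:slow}, with probability tending to one.
\item[(b)] For every $\gamma>1$ there are an instance with $a\cE^*>1$ and a constant $c>0$ such that, almost surely, all sufficiently late iterates mislabel at least $N^c$ nodes in expectation for all large $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\beta=1/(a\gamma)$. In (a), Theorems \ref{thm:main} and \ref{thm:slow} give an exponent larger than $1/a$, so $N\err_N\to0$. For (b), take the example with $48\delta\gamma<1$ and choose $a$ with $1/\gamma<ab<1$. Then $\beta<b$ and $a\cE^*\ge ab/(48\delta)>1$. Choose $\epsilon$ with $c=1-a(b+\epsilon)>0$, and apply Theorems \ref{thm:example}(c) and \ref{thm:main}.
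\end{proof}

\section{Conclusions}

We determined the limit of learning by transference for node classification. The ratio between the logarithm of the training time and the degree sets the radius of an implicit robust margin problem, and with it a guaranteed error exponent on all large graphs. Small graphs thus do more than save computation: they supply information that the graphon loss lacks. Our results are asymptotic and concern binary labels, the logistic loss and separable classes. We have not obtained finite-time rates, a convergence proof for trained hidden layers, or the behavior of the unmodified algorithm when $\beta\ge\cE^*$.

\appendices

\section{Proofs of Lemma \ref{lem:ldp} and Theorem \ref{thm:transfer}}\label{app:transfer}

We use four standard facts \cite[Theorems 2.3.6, 4.2.1, 4.2.13 and 4.3.1]{dembo}. All rates have compact sublevel sets.
\begin{itemize}
\item \emph{G\"artner--Ellis.} If $d^{-1}\log\E e^{d\ip{\lambda}{M}}$ converges to a function that is finite and differentiable everywhere, then $M$ satisfies an LDP whose rate is the Legendre transform of that function.
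\item \emph{Contraction.} A continuous image satisfies the LDP whose rate is the infimum over preimages.
\item \emph{Exponential equivalence.} If $d^{-1}\log\Prb(\|Z-Z'\|>\epsilon)\to-\infty$ for all $\epsilon>0$, then an LDP for $Z'$ holds for $Z$ as well.
\item \emph{Varadhan.} Under an LDP with rate $I$, $d^{-1}\log\E e^{-df(Z)}\to-\min(I+f)$ for continuous $f\ge0$.
\end{itemize}

Fix a sequence as in Lemma \ref{lem:ldp} and write $d=d_n$. The node features $x_j^l$ are computed with the varying layers, while $X^l$, $\bar X$ and $\zeta$ refer to their limit $\psi$. Let
\[
M_j=(M_j^0,\dots,M_j^{L-1})=\frac1d\sum_iA_{ji}\bar X(u_i).
\]
These are the messages that $j$ would receive if all its neighbors had their graphon features. The main point is that, at speed $d$, only the edges of $o$ itself matter.

\begin{lemma}\label{lem:local}
For every $\epsilon>0$, $d^{-1}\log\Prb\big(\|z_o-\zeta(u_o,M_o)\|>\epsilon\big)\to-\infty$.
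\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and integers $p,q\ge3$. Call node $j$ \emph{atypical} if $\deg j>2d$ or $\|M_j-T_W\bar X(u_j)\|>\delta$. Consider the condition
\begin{equation}\label{eq:positions}
\sup_{u\in\Omega}\Big\|\frac1n\sum_iW(u,u_i)\bar X(u_i)-T_W\bar X(u)\Big\|\le\frac\delta3 .
\end{equation}
In the dense model it holds for large $n$, by uniform continuity. In the sparse model, Hoeffding's inequality on a finite net of $\Omega$ shows that it fails with probability exponentially small in $n$. This is negligible because $n/d\to\infty$. We condition on $o$ and on positions satisfying \eqref{eq:positions}.

A \emph{broom} is a simple path of length $r\le L$ starting at $o$, together with $p$ further nodes, its leaves, adjacent to the end of the path. For given $r$ there are at most $n^{r+p}$ candidate tuples. Each has the required edges with probability at most $(d/n)^{r+p}$.

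Fix a tuple. Edges inside it contribute $O(1)$ to degrees and $O(1/d)$ to messages. So, for large $n$, a leaf can be atypical only if its edges leaving the tuple number more than $3d/2$, or if their contribution to its messages differs from its mean by more than $\delta/3$. By Bernstein's inequality in each coordinate, this has probability at most $e^{-cd}$ for large $n$, where $c>0$ depends only on $\delta,B,L,F$. These events involve disjoint sets of edges, none inside the tuple. They are thus independent of each other and of the broom's edges. Hence
\begin{equation}\label{eq:broom}
\Prb(\text{some broom has only atypical leaves})\le(L+1)\,d^{L+p}e^{-cpd}.
\end{equation}

Suppose there is no such broom. Then each node within distance $L$ of $o$ has at most $p+L$ atypical neighbors. Let $e_l$ be the maximum of $\|x_j^l-X^l(u_j)\|$ over typical $j$ within distance $L-l$ of $o$, with an empty maximum equal to zero. We have $e_0=0$. For $l\ge1$, every node $j$ within distance $L-l$ satisfies
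\begin{equation}\label{eq:message}
\big\|[Sx^{l-1}]_j-M_j^{l-1}\big\|\le\frac{\deg j}{d}\,e_{l-1}+\frac{2B(p+L)}{d}.
\end{equation}
For typical $j$, the Lipschitz bound and the locally uniform convergence of the layers give $e_l\le B(3e_{l-1}+\delta)+o(1)$. Thus $e_l\le C\delta+o(1)$, with $C$ depending only on $B$ and $L$. If also $\deg o\le qd$, then $M_o$ is bounded, and \eqref{eq:message} at $j=o$ gives, layer by layer,
\[
\|z_o-\zeta(u_o,M_o)\|\le C'q\delta+o(1),\qquad C'=C'(B,L).
\]
The $o(1)$ terms are deterministic. Finally, Chernoff's bound gives $\Prb(\deg o>qd)\le(e/q)^{qd}$. Choose $q$ large, then $\delta$ with $C'q\delta<\epsilon$, and then $p$ large. The last bound and \eqref{eq:broom} decay at an arbitrarily large exponential rate in $d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ldp}]
By Lemma \ref{lem:local}, it suffices to treat $Z=\zeta(u_o,M_o)$. Condition on $u_o=u^{(n)}$, where $u^{(n)}\to u$ in $\Omega$. In the dense model, $d^{-1}\log\E e^{d\ip{\lambda}{M_o}}$ is a Riemann sum converging to $\Lambda_u(\lambda)$. In the sparse model it equals
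\[
\frac{n-1}{d}\log\Big(1+\frac dn\Lambda_{u^{(n)}}(\lambda)\Big)\to\Lambda_u(\lambda).
\]
So $M_o$ conditionally satisfies an LDP with rate $J_u$. The maps $\zeta(u^{(n)},\cdot)$ converge uniformly to $\zeta(u,\cdot)$. Hence $Z$ conditionally satisfies an LDP with rate $z\mapsto\inf\{J_u(m):\zeta(u,m)=z\}$.

For a closed set, bound its probability by the supremum of the conditional probabilities. Choose positions attaining at least half of this supremum. Every subsequence of them has a convergent subsequence, along which the conditional upper bound applies. This gives the upper bound with rate $I_\psi$.

Now let an open set contain $\zeta(u,m)$. For large $n$, the position $u_o$ lies within $2/d$ of $u$, in the same interval, with probability at least $1/d$. Every sequence of such positions converges to $u$. The conditional probability of the set is therefore at least $e^{-d(J_u(m)+o(1))}$, uniformly over them. This gives the lower bound.

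Finally, $\E\|M_o-T_W\bar X(u_o)\|^2\to0$, since the conditional variance is $O(1/d)$ and the conditional bias tends to zero uniformly. As $\zeta$ is continuous and Lipschitz in $m$, convergence in law follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
The logistic loss satisfies
\begin{equation}\label{eq:sandwich}
\tfrac12e^{-s_+}\le\ell(s)\le(1+|s|)\,e^{-s_+}.
\end{equation}
Put $f_n(\psi,v)=-d_n^{-1}\log R_n(\psi,d_nv)$. By \eqref{eq:sandwich}, $\|z_o\|\le B$, Lemma \ref{lem:ldp} and Varadhan's lemma,
\[
f_{n_j}(\psi^j,v^j)\to\Gamma_\psi(v)\quad\text{whenever }n_j\to\infty\text{ and }(\psi^j,v^j)\to(\psi,v).
\]
In particular $f_n\to\Gamma$ pointwise. Choosing $n_j$ so large that $|f_{n_j}-\Gamma|\le1/j$ at $(\psi^j,v^j)$ shows that $\Gamma$ is continuous. If \eqref{eq:laplace} failed, compactness would give a convergent sequence contradicting the display.

For \eqref{eq:mult}, let $v=w/d_n$. For large $n$ and $N$ we have $f_N(\psi,v)\ge f_n(\psi,v)-\epsilon/2$. Combine this with $\err_N(\psi,w)\le R_N(\psi,d_Nv)/\log2$.
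\end{proof}

\section{Proofs of Lemma \ref{lem:time} and Corollary \ref{cor:direct}}\label{app:lemma}

\begin{proof}[Proof of Lemma \ref{lem:time}]
(a) We claim that $z_{k,o}$ satisfies an LDP with speed $s_k$ and rate $I_\psi/\beta$. For $\beta>0$ this is Lemma \ref{lem:ldp}. Let $\beta=0$. A closed set disjoint from $\{I_\psi=0\}$ has positive infimal cost, so its probability is eventually smaller than any fixed power of $k$. An open set meeting $\{I_\psi=0\}$ has probability bounded away from zero for large $k$, because $\{I_\psi=0\}$ is the support of the limit law. Both statements also hold at steps with $n_k=\infty$, since the WNN embeddings converge uniformly. This proves the claim. Varadhan's lemma and \eqref{eq:sandwich} now give (a).

(b) By \eqref{eq:supgamma} and the continuity of $\Gamma$, there are $h_0$ and $\tau>0$ with $\Gamma_{\psi'}(h_0)\ge\beta+\tau$ for all $\psi'$ near $\psi$. Then $h=h_0/\tau$ satisfies $\ip{h}{z}\ge1$ on $\{I_{\psi'}\le\beta\}$. In particular $h\in\cC_{\psi'}$.

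Let $v\in\cC_{\psi'}$ and write $I=I_{\psi'}$. The inequality $\ip{v}{z}\ge1-I(z)/\beta$ also holds when $I(z)=\beta>0$. Indeed, write $z=\zeta(u,m)$ with $J_u(m)=\beta$, and put $m_t=(1-t)m+tT_W\bar X(u)$. Convexity gives $J_u(m_t)<\beta$ for $0<t\le1$, so $\ip{v}{\zeta(u,m_t)}>0$. Now let $t\downarrow0$.

Consequently, $I(z)/\beta+(\ip{v+2\kappa h}{z}-\kappa)_+$ is at least $1+\kappa$ on $\{I\le\beta\}$, and it exceeds $1$ elsewhere. Its minimum is attained, so the minimum exceeds $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:direct}]
If the claim fails, there are violating pairs $(N_j,T_j)$ with $T_j\to\infty$ and $(\log T_j)/d_{N_j}\to0$. Pass to a subsequence with $T_{j-1}=o(\log T_j)$. The schedule $n_k=N_j$ for $T_{j-1}\le k<T_j$ has $\beta=0$, so Theorem \ref{thm:main} applies to it.

Couple this run with the run at constant size $N_j$ by using the same graphs during $[T_{j-1},T_j)$. At time $T_{j-1}$, both iterates have norm at most $\eta BT_{j-1}$. Each common step is nonexpansive, because $\widehat R_k$ is convex with a $B^2/4$-Lipschitz gradient. The two iterates therefore differ by $o(\log T_j)$ at time $T_j$. This contradicts the choice of $(N_j,T_j)$.
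\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

Let $h$ be given by Lemma \ref{lem:time}(b) at $\psi_{\theta_*}$. Take a feasible $(\theta,v)$ at distance $r>0$ from $(\theta_*,v_\beta)$, and set
\[
\kappa=K(\|v_\beta\|+5)r^2,\qquad v'=v+2\kappa h .
\]
Assume $r\le1/2$ is so small that $2\kappa\|h\|\le r$ and the lemma applies at $\psi_\theta$. Then $G_{\psi_\theta}(v',\kappa')>1$ for some $\kappa'>\kappa$. Let $z_{k,i}(\theta)$ denote the embeddings of the $k$th graph under the layers $\psi_\theta$.

We first claim that
\[
a_k=\frac1{n_k}\sum_i\ell\big(s_k(\ip{v'}{z_{k,i}(\theta)}-\kappa)\big)
\]
is summable. By AS\ref{as:smooth}, a fixed countable dense set contains a triple $(\tilde\theta,\tilde v,\tilde\kappa)$ such that, at every node of every graph, $\ip{\tilde v}{z(\tilde\theta)}-\tilde\kappa$ lies between $\ip{v'}{z(\theta)}-\kappa'$ and $\ip{v'}{z(\theta)}-\kappa$. The sequence defined by this triple dominates $a_k$, and its conditional means are summable by Lemma \ref{lem:time}(a). The conditional Borel--Cantelli lemma, applied in advance to the truncations of all these sequences, proves the claim.

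Fix $\rho\in(0,1)$ with $(1-\rho)\|v_\beta\|\le r$. Put $t=\lceil T^\rho\rceil$ and $c=s_Tv'$. By Theorem \ref{thm:main}, uniformly for $t\le k\le T$,
\[
\|w_k-c\|\le(3r+o(1))s_T,\qquad\|c\|\le(\|v_\beta\|+1)s_T,\qquad\|\theta_k-\theta\|\le r+o(1).
\]
Linearize $(\theta,w)\mapsto\ip{w}{z_{k,i}(\theta)}$ at $(\theta_k,w_k)$ and evaluate at $(\theta,c)$. By AS\ref{as:smooth}, the result differs from $\ip{c}{z_{k,i}(\theta)}$ by at most
\[
K\|c\|\,\|\theta-\theta_k\|^2+K\|w_k-c\|\,\|\theta-\theta_k\|\le\kappa s_T
\]
for large $T$. Since $\ell$ is convex, nonnegative and decreasing, and $\ell(\lambda s)\le\lambda\ell(s)$ for $\lambda\ge1$, the gradients at $(\theta_k,w_k)$ satisfy
\[
\ip{\nabla_w\widehat R_k}{c-w_k}+\ip{\nabla_\theta\widehat R_k}{\theta-\theta_k}\le\frac{s_T}{s_k}a_k .
\]
Write $b_k=\|\theta_k-\theta\|^2$. Expanding the two updates, and using that $\Pi_\Theta$ is nonexpansive, gives
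\[
\|w_{k+1}-c\|^2-\|w_k-c\|^2+s_k^2(b_{k+1}-b_k)\le2\eta\frac{s_T}{s_k}a_k+C_1\widehat R_k(w_k).
\]
The last term bounds $\eta^2\|\nabla_w\widehat R_k\|^2+\eta^2s_k^{-2}\|\nabla_\theta\widehat R_k\|^2$, because $\|\nabla_\theta\widehat R_k\|^2\le K^2\|w_k\|^2\widehat R_k(w_k)$ and $\|w_k\|=O(s_k)$. The constant $C_1$ does not depend on $\rho$.

Sum over $t\le k<T$ and divide by $s_T^2$. Since $b_k$ converges and $s_k$ increases, summation by parts shows that $\sum s_k^2(b_{k+1}-b_k)=o(s_T^2)$. The terms with $a_k$ sum to $O(s_T)$. By \eqref{eq:fejer} at $v_\beta$,
\[
\eta\sum_{k=t}^{T-1}\widehat R_k(w_k)\le\big((1-\rho)^2\|v_\beta\|^2+o(1)\big)s_T^2 .
\]
Letting $T\to\infty$, we obtain
\[
\|v_\beta-v'\|^2-\|\rho v_\beta-v'\|^2\le\frac{C_1}{\eta}(1-\rho)^2\|v_\beta\|^2 .
\]
Divide by $1-\rho$ and let $\rho\uparrow1$ to get $\ip{v_\beta}{v'-v_\beta}\ge0$. Therefore
\[
\ip{v_\beta}{v-v_\beta}\ge-2K(\|v_\beta\|+5)\,\|h\|\,\|v_\beta\|\,r^2,
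\]
which is the assertion. \hfill$\square$

\section{Proof of Theorem \ref{thm:example}}\label{app:example}

Items receive zero messages, so their signed embedding is always $(0,0,1)$. At a user, multiply the messages by the label. The function $\Lambda_u$ then splits as $\Lambda^{(1)}(\lambda_1)+\Lambda^{(2)}(\lambda_2)$, where
\[
\Lambda^{(i)}(\lambda)=\tfrac16\,g\big(p_i^+(e^\lambda-1)\big)+\tfrac16\,g\big(p_i^-(e^{-\lambda}-1)\big),\qquad
p_1^\pm=\tfrac12\pm\delta,\quad p_2^\pm=2\delta\pm\delta .
\]
The cost of $(m_1,m_2)$ is $j_1(m_1)+j_2(m_2)$, where $j_i$ is the Legendre transform of $\Lambda^{(i)}$. Both $j_i$ are convex and vanish only at $\mu=\delta/3$.

Since $g(x)\le x$,
\[
\cE^*\ge\cE\big((0,1,1)\big)=j_2(0)\ge\tfrac16\big(\sqrt{3\delta}-\sqrt\delta\big)^2\ge\delta/12 .
\]
Next, let $\mathrm{kl}$ be the binary relative entropy. Jensen's inequality gives
\[
g\big(p(e^\lambda-1)\big)\ge\log(1-p+pe^\lambda)\ge q\lambda-\mathrm{kl}(q\|p).
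\]
Applying this to the two terms of $\Lambda^{(1)}$ with $q=\frac12\pm3m$, we get
\[
j_1(m)\le\tfrac13\,\mathrm{kl}\big(\tfrac12+3m\,\big\|\,\tfrac12+\delta\big)\qquad(|m|<1/6).
\]
So $j_1$ is finite, hence continuous, on this interval, and $j_1(-\mu)\le\frac{2\delta}3\log\frac{1+2\delta}{1-2\delta}<3\delta^2$. By convexity, $j_1<4\delta^2$ on an open interval $V$ with $[-\mu,\mu]\subset V\subset(-1/6,1/6)$.

We use the following observation. Suppose $\ip{v}{z}<0$ and $I(z)<c$. Then all $w$ near $v$ misclassify a common open neighborhood of $z$. By Lemma \ref{lem:ldp}, $\err_N(w)\ge e^{-cd_N}$ for all these $w$ and all large $N$. We apply this to $z=(m,\sigma\mu,0)$, whose cost is at most $j_1(m)$.

(a) The graphon embeddings are $(0,0,1)$ and $(\mu,\mu,0)$, so $v_0=(\frac1{2\mu},\frac1{2\mu},1)$. Take $m\in V$ with $m<-\mu$.

(b) We have $T_WX=T_{W'}X$, so the graphon losses agree. By symmetry it suffices to treat $|w_1|\ge|w_2|$ on $W$. If $w_1=0$, all users count as errors. Otherwise $w_1m+w_2\mu$ vanishes at a point of $[-\mu,\mu]$, and it is negative at a nearby point of $V$.

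(c) Let $b=j_1(0)\in(0,4\delta^2)$ and $\beta<b$. The set $\{j_1\le\beta\}$ is a compact subset of $(0,\infty)$. Hence $(C,0,1)$ is feasible for some $C$ independent of $\sigma$, and $\|v_\beta\|\le C+1$. The constraint at $(\mu,\sigma\mu,0)$ then forces the first coordinate of $v_\beta$ to be at least $1/(2\mu)$ for small $\sigma$. Choose $m<0$ in $V$ with $j_1(m)<b+\epsilon$. For small enough $\sigma$,
\[
\ip{v_\beta}{(m,\sigma\mu,0)}\le\frac m{2\mu}+(C+1)\sigma\mu<0,
\]
and the observation applies. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{freedman} D. Freedman, ``Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product,'' \emph{Ann. Probab.}, vol. 1, 1973.
\end{thebibliography}

\end{document}
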